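# A Trust-Region Funnel Algorithm with Optimal Black-Box Complexity for Grey-Box Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grey-box problems couple explicit (glass-box) equations with black-box units whose evaluations dominate the cost of optimisation. The convergence theorem of Hameed et al. for the trust-region (TR) funnel method concerns one subsequence of iterates, allows the restoration phase to fail, and gives no rate. We present a TR funnel algorithm for compact domains that needs no restoration phase. On a feasible problem every limit point is a global minimiser, without any constraint qualification. Under the usual constraint qualification, an $\epsilon$-KKT point is reached within $O(\epsilon^{-2m/(m+2)})$ evaluations, where $m$ is the largest number of inputs of a single unit. The exponent is below the classical value 2, however many units are coupled. A lower bound shows that it is optimal for every $m\ge2$, even for randomised algorithms that receive exact derivatives. We also determine the optimal exponent for $m=1$ and for every higher order of smoothness. The price of these guarantees is the global solution of explicit subproblems, which consumes no black-box evaluations.

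**Keywords:** grey-box optimisation; trust-region method; funnel; evaluation complexity; lower bounds

## 1. Introduction

A process flowsheet typically combines many algebraic equations with simulated units, each of which depends on only a few variables. TR methods exploit this structure by replacing the simulations with local reduced models (RMs) and keeping the algebraic model exact. Eason and Biegler [2] globalised this scheme with a filter. Hameed, Chen, del Rio Chanona, Biegler and Short [1] replaced the filter with a funnel, following [3][4]. Their main theorem states that, under six assumptions, either restoration fails or a subsequence of iterates tends to a Karush–Kuhn–Tucker (KKT) point.

Quantitative results exist for related problem classes. With Lipschitz first derivatives, methods for nonlinear constraints and for composite black-box objectives need $O(\epsilon^{-2})$ evaluations [5][7][8]. Bounded derivatives of order $s$ lead to the benchmark exponent $s/(s-1)$ [5], and a second-order funnel method is analysed in [6]. These exponents apply in any dimension and take no advantage of small units.

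Smaller exponents are known for one smooth function on a $d$-dimensional cube. Vavasis [9] obtained $O(\epsilon^{-2d/(d+2)})$ by starting a descent method from the best point of a grid. Trapping methods sample only surfaces that separate the cube, and so save one dimension [10][11][12]. Sun and Bao found the exact deterministic [13] and randomised [14] complexities for Lipschitz Hessians, and showed that randomisation lowers the exponent when $d\ge3$; see also [15]. These results involve the total dimension and do not treat nonlinear constraints.

Global and local surrogate steps are also combined in ARGONAUT [16] and TREGO [17]. To our knowledge, however, the number of evaluations needed to reach a KKT point of a smooth grey-box problem has not been determined.

We show that this number is governed by the largest unit. Our upper bound carries Vavasis's balance between sampling and descent over to nonlinearly coupled units. The funnel serves as a relaxation of the black-box equations, an idea related to optimistic constraint handling in Bayesian optimisation [18]. Our lower bound shows that the savings from trapping and from randomisation both disappear when many units are coupled.

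None of the lemmas of [1] is used, because its acceptance test needs modification. Test (15) of [1] demands an objective decrease of $\eta\Delta$, where $\Delta$ is the TR radius and $\eta$ is fixed. Consider minimising $\eta z/2$ over $z\in[0,1]$, with a zero black box, exact RMs and a feasible start at $z=1/2$. Every trial step satisfies the switching condition and fails that test, so the iterate remains at a non-KKT point.

Section 2 develops the algorithm and Section 3 summarises its guarantees. Section 4 discusses implementation, and Section 5 concludes. Appendix A proves the upper bounds and Appendix B the lower bound.

## 2. Trust-Region Funnel Framework

With $x=(w,y,z)$, the grey-box problem is

$$\min_x f(x)\quad\text{s.t.}\quad x\in X:=\{x: h(x)=0,\ g(x)\le0\},\qquad c(x):=y-t(w)=0. \tag{1}$$

Its optimal value is denoted by $f^*$. The black box consists of $K\ge1$ units,

$$t(w)=(t_1(w_1),\dots,t_K(w_K)),\qquad w_i\in[0,1]^{m_i},\qquad m:=\max_i m_i,$$

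and the input bounds are included in $g$. Shared inputs and connections between units are expressed through $h$. An unstructured black box is the case $K=1$.

One *evaluation* returns $t(w)$ at one point $w$. Counting the units separately multiplies our upper bounds by at most $K$ and leaves the lower bound valid.

The norm $\|\cdot\|$ is the largest Euclidean norm of the blocks $w_i,y_i,z$. Its dual $\|\cdot\|_*$ is the sum of these norms, and dominates the Euclidean norm. For Jacobians we take the largest spectral norm over the units.

### 2.1 Criticality Measure

For $x\in X$, let $N(x)=\{\nabla h(x)a+\nabla g(x)b: b\ge0,\ b^Tg(x)=0\}$. Infeasibility and criticality are measured on the true problem:

$$\theta(x)=\|y-t(w)\|,\qquad \chi(x)=\min_{\lambda,\ v\in N(x)}\|\nabla f(x)+\nabla c(x)\lambda+v\|_*. \tag{2}$$

### 2.2 Reduced Models

Fix an integer smoothness order $s\ge2$; the setting of [1] is $s=2$. Let $L$ be the largest norm of a partial derivative of order $s$ of any unit on its cube.

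On a cube of side at most $2\sigma$, the RM $r_i$ with *sampling radius* $\sigma$ is the tensor-product interpolant of $t_i$ on $s$ equispaced nodes per axis, endpoints included. The RMs of all units together cost at most $s^m$ evaluations. Interpolation reproduces the Taylor polynomial of degree $s-1$. Applying it to the Taylor remainder gives, on the cube,

$$\|r-t\|\le C_0L\sigma^s,\qquad \|\nabla r-\nabla t\|\le C_0L\sigma^{s-1}, \tag{3}$$

with a computable constant $C_0=C_0(m,s)$.

The algorithm runs in stages $j=1,2,\dots$. Stage $j$ tiles each input cube with cubes of side $2\sigma_j$, where $\sigma_j=2^{-j}$. This produces a continuous *global RM* from $O(2^{jm})$ evaluations.

The constant $L$ need not be known. Let $L_j$ be the largest norm of a difference quotient of order $s$ on the stage-$j$ grid (zero if there is none). Each quotient is an average of the corresponding derivative, so $L_j\le L$, and uniform continuity gives $L_j\to L$. With any initial guess $L_0>0$, set

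$$\omega_j=C_0\max\{L_0,2L_j\}. \tag{4}$$

The sequence $\omega_j$ is bounded. Stage $j$ is called *valid* if $\omega_j\ge C_0L$. All sufficiently late stages are valid, and every stage is valid if $L_0\ge L$.

### 2.3 Global Subproblem

Each stage opens by finding a global solution of

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad\|y-r(w)\|\le\phi, \tag{5}$$

where $r$ is the global RM and the funnel width is $\phi=\omega_j\sigma_j^s$. In a valid stage, (5) is a relaxation of (1).

### 2.4 Trust-Region Subproblem

Given an iterate $x^{(k)}$ and a radius $\Delta\le1/2$, each unit is interpolated on one cube of side $2\Delta$ that contains its admissible inputs within distance $\Delta$. With $\phi=\omega_j\Delta^s$ and $B(\tau)=\tau/(1-\tau)$, the TR subproblem (TRSP) is

$$\min_{x\in X}\ f(x)+\phi\,B\!\left(\frac{\|x-x^{(k)}\|}{\Delta}\right)\quad\text{s.t.}\quad\|y-r(w)\|\le\phi,\quad\|x-x^{(k)}\|<\Delta. \tag{6}$$

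Because of the barrier $B$, a minimiser exists whenever (6) is feasible and $X$ is compact. It is always accepted as $x^{(k+1)}$.

### 2.5 Funnel Mechanism and Trust-Region Update

Steps are classified by the switching condition

$$f(x^{(k)})-f(x^{(k+1)})\ge\phi. \tag{7}$$

- **$f$-type step:** (7) holds, and $\Delta$ and $\phi$ are kept.
- **$\theta$-type step:** (7) fails, and $\Delta$ is halved. The funnel narrows by the factor $2^s$.

### 2.6 Algorithm

1. Choose $L_0>0$ and set $j=1$.
2. Build the global RM, compute $\omega_j$, and solve (5). If it is infeasible, go to step 6. Otherwise take its solution as the next iterate, and set $\Delta=\sigma_j$ and $\rho_j=\sigma_j^{(m+s)/s}$.
3. Build the local RM and solve (6). If it is infeasible, go to step 6. Otherwise accept its solution.
4. If (7) fails, halve $\Delta$.
5. If $\Delta\ge\rho_j$ and fewer than $j2^{jm}$ TRSPs have been solved in this stage, go to step 3.
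6. Increase $j$ by one and go to step 2.

## 3. Global Convergence and Complexity

We call $x\in X$ an *$\epsilon$-KKT point* if

$$\chi(x)\le\epsilon\quad\text{and}\quad\theta(x)\le\epsilon^{s/(s-1)}.$$

The two tolerances scale like the two errors in (3). For $s=2$ the feasibility tolerance is $\epsilon^2$. Define

$$a(1)=\frac1s,\qquad a(m)=\frac{ms}{(s-1)(m+s)}\quad(m\ge2).$$

Each of these exponents is smaller than $s/(s-1)$. For $s=2$ and $m=1,2,3,4$ they equal $\frac12,1,\frac65,\frac43$.

Theorem 1 shows that every limit point of the algorithm is a global minimiser, using only smoothness and compactness. Theorem 2 adds the constraint qualification of [1] and bounds the number of evaluations. Theorem 3 sharpens the bound when $m=1$ or $K=1$, using variants that know the problem constants. Theorem 4 is the lower bound. Table 1 collects the rates.

***Table 1.*** *Evaluations needed to reach an $\epsilon$-KKT point.*

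| Problem class | Deterministic upper bound | Randomised lower bound |
|---|---|---|
| $K$ unrestricted, $m\ge2$, $(m,s)\ne(2,2)$ | $O(\epsilon^{-a(m)})$ | $\Omega(\epsilon^{-a(m)})$ |
| $K$ unrestricted, $m=s=2$ | $O(\epsilon^{-1})$ | $\Omega(\epsilon^{-1}/\log^3(1/\epsilon))$ |
| $K$ unrestricted, $m=1$ | $O(\epsilon^{-1/s})$ | $\Omega(\epsilon^{-1/s})$ |
| $K=1$, $m\ge2$ | $O(\epsilon^{-a(m-1)})$ | not studied here |
| $K=1$, $m=1$ | $O(\log(1/\epsilon))$ | not studied here |

For $s=3$, the last two rows extend to nonlinear constraints the rates that are deterministically optimal under bound constraints [13].

## 4. Implementation

Our setting asks more than [1] in two respects. The set $X$ must be compact, with $t$ available on the whole input box. In addition, (5) must be solved globally, which can be expensive although it uses no further evaluations. It is solved $O(\log(1/\epsilon))$ times.

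Global optimality in the TRSP is used only to obtain inequality (A3). Suppose a TRSP-feasible point within distance $O(\phi)$ of the iterate is available, as assumption AS6 of [1] provides. Then any local minimiser of (6) that improves on this point satisfies (A3) with another constant, and Theorems 1 and 2 still hold.

The constants in our bounds grow rapidly with $m$, so the method is intended for small units. No numerical experiments are reported.

## 5. Conclusions and Recommendations

Using the funnel as a relaxation removes the restoration phase and gives convergence to the set of global minimisers. Balancing global against local sampling then attains the optimal exponent for KKT points, which depends on the largest unit and not on the size of the flowsheet.

Three questions remain open. A logarithmic gap is left at $m=s=2$. The hard instances have $O(\log(1/\epsilon))$ units, so the exact exponent for a fixed $K\ge2$ is unknown. Finally, our problem class places no bound on glass-box curvature, and the lower bound uses both this freedom and the stated feasibility tolerance. Better rates may be possible with bounded curvature or a looser tolerance.

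## Appendix A: Global Convergence and Evaluation Bounds

### Definitions

**Definition 1** (Regularity). *A point $x\in X$ is $\kappa$-regular if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ for the constraints defining $X$, and*

$$\|\lambda\|_*\le\kappa\|\nabla c(x)\lambda+v\|_*\quad\text{for all }\lambda\text{ and all }v\in N(x).$$

If MFCQ holds for (1) at a feasible point, then all nearby points of $X$ are $\kappa$-regular for some $\kappa$. Otherwise, normalised multipliers $(\lambda,a,b)$ along a sequence of violating points would have a nonzero limit with $b\ge0$, $b^Tg=0$ and $\nabla c\,\lambda+\nabla h\,a+\nabla g\,b=0$. This contradicts MFCQ.

### Assumptions

**AS1** (Smoothness). The functions $f,g,h$ are $C^1$ near $X$, and each $t_i$ is $C^s$ near its cube.

**AS2** (Compactness). The set $X$ is compact. We write $G$ for a common bound on $\|\nabla f\|_*$ and on the Lipschitz constant of $f$ over $X$.

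**AS3** (Constraint Qualification). MFCQ holds for (1) at every limit point of the iterates.

Uniform bounds refer to the class $\mathcal P(m,s,L,G,\kappa)$. It contains the feasible problems that satisfy AS1 and AS2 with the indicated positive upper bounds, and in which every $x\in X$ with $\theta(x)\le1$ is $\kappa$-regular. The numbers of units, outputs, glass-box variables and constraints are unrestricted.

### Convergence to Feasibility and Global Optimality

**Theorem 1.** *Let AS1 and AS2 hold. If (1) is infeasible, then (5) is infeasible for all large $j$. If (1) is feasible, the algorithm generates infinitely many iterates, $\theta(x^{(k)})\to0$, and every limit point is a global minimiser of (1).*

**Proof.** Every stage is finite by step 5. Consider a valid stage. By (3), each point feasible for a subproblem of width $\phi$ satisfies

$$\theta(x)\le2\phi\le2\omega_j\sigma_j^s. \tag{A1}$$

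If (1) is infeasible, then $\theta$ is bounded away from zero on $X$, and the first claim follows.

Otherwise (5) is a feasible relaxation, so the stage begins with $f\le f^*$. An $f$-type step lowers $f$, and a $\theta$-type step raises it by at most $G\Delta$. The radii of the $\theta$-type steps sum to at most $2\sigma_j$. Hence all iterates of the stage satisfy (A1) and $f\le f^*+2G\sigma_j$. Letting $j\to\infty$ proves the result. ∎

### Evaluation Complexity

**Lemma 1.** (Multipliers) *Let $x$ be $\kappa$-regular, and let $r$ be $C^1$ near $w$ with $\|\nabla r(w)-\nabla t(w)\|\le e\le1/(2\kappa)$. Put $c_r=y-r(w)$. Suppose $x$ locally minimises $f+\psi+q\circ c_r$ over $X$, where $\psi$ is convex and finite near $x$, and $q$ is closed, convex and finite at $c_r(x)$. Then there are $\xi\in\partial\psi(x)$, $\lambda\in\partial q(c_r(x))$ and $v\in N(x)$ with*

$$\nabla f(x)+\xi+\nabla c_r(x)\lambda+v=0.$$

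*Moreover,*

$$\|\lambda\|_*\le2\kappa(G+\|\xi\|_*),\qquad\chi(x)\le\|\xi\|_*+2\kappa e(G+\|\xi\|_*). \tag{A2}$$

**Proof.** Regularity and $\kappa e\le1/2$ give $\|\lambda\|_*\le2\kappa\|\nabla c_r(x)\lambda+v\|_*$ for all $\lambda$ and all $v\in N(x)$. Under MFCQ, $N(x)$ is the normal cone of $X$ [19, Theorem 6.14]. Thus $-\nabla c_r(x)\lambda$ is normal to $X$ only for $\lambda=0$. Under this qualification, the extended Lagrange multiplier rule [19, Example 10.8] gives the stated equation. The first bound in (A2) follows at once. Replacing $\nabla r$ by $\nabla t$ changes the equation by at most $e\|\lambda\|_*$, which gives the second. ∎

The next lemma is the standard error bound obtained from Ekeland's argument [20].

**Lemma 2.** (Distance to feasibility) *Let $x\in X$. Suppose every $x'\in X$ with $\theta(x')\le\theta(x)$ and $\|x'-x\|\le2\kappa\theta(x)$ is $\kappa$-regular. Then (1) has a feasible point within distance $2\kappa\theta(x)$ of $x$.*

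**Proof.** Let $\bar x$ minimise $\theta(\cdot)+\|\cdot-x\|/(2\kappa)$ over $X$. Comparison with $x$ shows that $\bar x$ satisfies both inequalities, so it is $\kappa$-regular. Suppose $\theta(\bar x)>0$. Lemma 1, with zero objective, $r=t$ and $q=\|\cdot\|$, gives $\|\lambda\|_*=1$ and $\|\nabla c(\bar x)\lambda+v\|_*\le1/(2\kappa)$. This contradicts regularity. ∎

**Lemma 3.** ($\theta$-type steps are nearly critical) *Let (1) be feasible and let AS1–AS3 hold. There are constants $C_1,C_2$ such that, in all sufficiently late stages, every TRSP is feasible and*

$$f(x^{(k+1)})+\phi B(\tau_k)\le f(x^{(k)})+C_1\phi,\qquad\tau_k:=\|x^{(k+1)}-x^{(k)}\|/\Delta. \tag{A3}$$

*If the step is $\theta$-type, then $\chi(x^{(k+1)})\le C_2\Delta^{s-1}$.*

**Proof.** The limit points form a compact feasible set, which the iterates approach. By AS3, all points of $X$ in a neighbourhood of this set are $\kappa$-regular for a single $\kappa$. Since $\theta(x^{(k)})\to0$, all late iterates are $\kappa$-regular and satisfy the hypothesis of Lemma 2.

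The point $x^{(k)}$ was produced with a sampling radius of at most $2\Delta$, so (A1) gives $\theta(x^{(k)})\le2^{s+1}\phi$. Lemma 2 provides a feasible $\bar x$ within distance $2^{s+2}\kappa\phi$. This distance is at most $\Delta/2$ in late stages, because $\phi/\Delta=\omega_j\Delta^{s-1}\to0$. By (3), $\bar x$ is feasible for (6), and its barrier value is at most $B(1/2)=1$. Hence (A3) holds with $C_1=2^{s+2}\kappa G+1$.

If (7) fails, then (A3) gives $B(\tau_k)\le C_1+1$. Since $B'=(1+B)^2$, every subgradient $\xi$ of the barrier term satisfies $\|\xi\|_*\le(C_1+2)^2\phi/\Delta$. Apply Lemma 1 with $e=\phi/\Delta$ and with $q$ the indicator of the ball of radius $\phi$. Then (A2) gives $\chi(x^{(k+1)})=O(\phi/\Delta)=O(\Delta^{s-1})$. ∎

**Theorem 2.** *Let (1) be feasible and let AS1–AS3 hold. Then every limit point is a KKT point and a global minimiser. The algorithm ends a stage at an $\epsilon$-KKT point within*

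$$O\!\left(\epsilon^{-ms/((s-1)(m+s))}\right)$$

*evaluations. With $L_0=L$, the evaluation bound holds uniformly on $\mathcal P(m,s,L,G,\kappa)$.*

**Proof.** The first claim follows from Theorem 1 and AS3.

Consider a late stage $j$. It starts with $f\le f^*$. By (A1) and Lemma 2, all its iterates satisfy $f\ge f^*-4\kappa G\omega_j\sigma_j^s$. By (A3), its $\theta$-type steps raise $f$ by at most $2C_1\omega_j\sigma_j^s$ in total. Each $f$-type step lowers $f$ by at least $\omega_j\rho_j^s$. The number of $f$-type steps is therefore at most

$$(4\kappa G+2C_1)(\sigma_j/\rho_j)^s=(4\kappa G+2C_1)2^{jm}.$$

There are at most $jm/s+1$ steps of $\theta$-type. For large $j$ the cap in step 5 is not reached, and stages $1,\dots,j$ cost $O(2^{jm})$ evaluations together.

The stage thus ends with a $\theta$-type step of radius $\Delta<2\rho_j$. By Lemma 3 and (A1), its last iterate has $\chi=O(\rho_j^{s-1})$ and $\theta=O(\rho_j^s)$. This is an $\epsilon$-KKT point once $\rho_j$ falls below a fixed multiple of $\epsilon^{1/(s-1)}$. The bound follows from $2^{jm}=\rho_j^{-ms/(m+s)}$.

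On $\mathcal P$ every stage is valid, and the regularity used in Lemma 3 holds as soon as $2\omega_j\sigma_j^s\le1$. The first late stage therefore depends only on the class parameters. Step 5 bounds the cost of the earlier stages. ∎

### Single-Input Units and a Single Unit

Part (a) below accumulates perturbations as in the Borwein–Preiss principle [21]. Part (b) adapts the trapping invariant of [11][13] to an exact penalty function.

**Theorem 3.** *On $\mathcal P(m,s,L,G,\kappa)$ with known parameters, an $\epsilon$-KKT point can be found deterministically with*

*(a) $O(\epsilon^{-1/s})$ evaluations if $m=1$;*

*(b) $O(\epsilon^{-a(m-1)})$ evaluations if $K=1$ and $m\ge2$, and $O(\log(1/\epsilon))$ evaluations if $K=m=1$.*

*The constants depend only on the class parameters and, in (b), on $\max_Xf-\min_Xf$.*

**Proof.** Throughout, $\epsilon$ is small.

(a) Put $C_3=4\kappa(G+1)$ and, for rounds $i=0,1,\dots$,

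$$\eta_i=2^{-i-2}\epsilon,\qquad\hat\sigma_i=8^{-i}\epsilon^{1/s},\qquad\phi_i=C_0L\hat\sigma_i^s,\qquad\Delta_{i+1}=3C_3\phi_i/\eta_i.$$

Start with $f_0=f$ and $Q_0=[0,1]^K$. Round $i$ builds a piecewise RM of sampling radius $\hat\sigma_i$ on $Q_i$. It then finds a global minimiser $x^{(i)}$ of $f_i$ subject to $x\in X$, $w\in Q_i$ and $\|y-r(w)\|\le\phi_i$. Finally, it sets

$$f_{i+1}=f_i+\eta_i\|w-w^{(i)}\|,\qquad Q_{i+1}=\{w\in Q_0:\|w-w^{(i)}\|\le\Delta_{i+1}\}.$$

Let $V_i$ be the minimum of $f_i$ over the feasible set of (1). Each $f_l$ is $(G+1)$-Lipschitz on $X$, so Lemma 2 gives

$$f_l(x)\ge V_l-C_3\phi_i\quad\text{whenever }x\in X\text{ and }\theta(x)\le2\phi_i. \tag{A4}$$

We show by induction that $f_i(x^{(i)})\le V_i$. This is clear for $i=0$. Given it for $i$, (A4) at $x^{(i)}$ yields $V_{i+1}\le V_i+C_3\phi_i$. Hence any $x\in X$ with $\theta(x)\le2\phi_i$ and $f_{i+1}(x)\le V_{i+1}$ satisfies

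$$\eta_i\|w-w^{(i)}\|\le V_{i+1}-f_i(x)\le2C_3\phi_i<\eta_i\Delta_{i+1}.$$

Applied to a feasible minimiser of $f_{i+1}$, this shows that the minimiser is admissible in round $i+1$, which completes the induction. Applied to $x^{(i+1)}$, it shows that the TR constraint is inactive there.

Round $i$ costs $O(1+4^{-i}\epsilon^{-1/s})$ evaluations, since $\Delta_i/\hat\sigma_i=O(4^{-i}\epsilon^{-1/s})$. After $O(\log(1/\epsilon))$ rounds we have $\Delta_i\le\hat\sigma_i$, so each unit needs only one polynomial piece, and $\hat\sigma_i$ is below any prescribed multiple of $\epsilon^{1/(s-1)}$. Lemma 1, with $\|\xi\|_*\le\sum_l\eta_l=\epsilon/2$, then shows that $x^{(i)}$ is an $\epsilon$-KKT point.

(b) Let $P=f+\nu\theta$, where

$$\nu>\max\{2\kappa(G+1),\ 2(\max_Xf-\min_Xf+1)\}.$$

Put $E(\sigma)=2\nu C_0L\sigma^s$ and $\rho=c_0\epsilon^{1/(s-1)}$ with $c_0$ small. In particular, $E(\rho)\le\epsilon\rho/8$.

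We maintain a point $\hat x\in X$, a box $Q\ni\hat w$ and a slope $\eta\le\epsilon/4$. Initially $Q=[0,1]^m$, $\eta=0$ and $\theta(\hat x)\le1/2$; problem (5) supplies such a point with $O(1)$ evaluations. Define

$$\Gamma(x)=P(x)+\eta\|w-\hat w\|-P(\hat x).$$

The invariant is that $\Gamma(x)>E(\rho)$ whenever $x\in X$ and $w$ lies on an *inner* facet of $Q$, meaning one not contained in the boundary of the unit cube. The point $\hat x$ is only replaced by points $x'$ with $\Gamma(x')\le0$. By the triangle inequality, such a move raises $\Gamma$ everywhere by at least $-\Gamma(x')$. It does not raise $P(\hat x)$.

A *search* of a set $D$ with radius $\sigma$ and slope $\eta'$ covers $D$ with RMs of sampling radius $\sigma$. It minimises $f+\nu\|y-r(w)\|+\eta'\|w-\hat w\|$ over $x\in X$ with $w\in D$, if there are such points, and evaluates $t$ at the result $x'$. By (3), $x'$ minimises $P+\eta'\|w-\hat w\|$ over this set up to an error $E(\sigma)$.

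A *local search* uses $D=\{w\in Q:\|w-\hat w\|\le\rho\}$, $\sigma=\rho$ and $\eta'=\epsilon/2$. Comparison with $\hat x$ gives

$$\Gamma(x')+\tfrac\epsilon4\|w'-\hat w\|\le E(\rho).$$

Thus $w'$ is on no inner facet, and the choice of $\nu$ gives $\theta(x')\le1$. Two cases arise.

- If $\|w'-\hat w\|<\rho$, Lemma 1 applies with $q=\nu\|\cdot\|$. Since $\|\lambda\|_*<\nu$, we have $y'=r(w')$. By (3) and (A2), $x'$ is an $\epsilon$-KKT point, and we stop.
- Otherwise $\Gamma(x')\le-\epsilon\rho/8$, and we move to $x'$.

In round $i$ the sides of $Q$ are at most $R=2^{-i}$. The *walls* are the points of $Q$ with some coordinate in $(R/8)\mathbb Z$. Search the walls with slope $\eta$ and a radius $\sigma$ given below, and move to the result if $\Gamma(x')\le0$. Afterwards $\Gamma\ge-E(\sigma)$ over the walls.

At the end of the round, $Q$ is intersected with the union of a grid cell containing $\hat w$ and all cells touching it. Its sides are then at most $3R/8$, and its new facets lie on walls at distance at least $R/8$ from $\hat w$. Before this cut, the invariant is secured as follows.

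- If $m\ge3$, take $\sigma=\rho(R/\rho)^{(m-1)/(m-1+s)}$. Then $O((\sigma/\rho)^s)$ local searches either stop the algorithm or lift $\Gamma$ above $E(\rho)$ over all walls. These searches and the wall search each cost $O((R/\rho)^{s(m-1)/(m-1+s)})$ evaluations.
- If $m\le2$, choose $\sigma$ with $E(\sigma)=c_0\epsilon R^{3/2}$, and increase $\eta$ by $8(E(\sigma)+2E(\rho))/R$. For small $c_0$, these increases total at most $\epsilon/4$ over the rounds with $\sqrt mR\ge\rho$. The round costs $O(1+\epsilon^{-1/s}R^{1-3/(2s)})$ evaluations if $m=2$, and $O(1)$ if $m=1$.

Once $\sqrt mR<\rho$, one more local search must stop. Summing the costs over the rounds proves (b). ∎

## Appendix B: Lower Bound

The hard instances hide a binary tree of small bumps in the units. The position of each bump is determined by values stored in its two children, and the glass box makes every $\epsilon$-KKT point reveal the root. Forcing sequential discovery is a standard lower-bound device [9][22]. Here, as in the pebbling of binary trees [23], the same few units are reused throughout the tree. Constants $C$ depend only on $m$ and $s$.

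### Definitions

The parameters are an integer $J\ge1$ and, for $0\le j\le J$, a power of two $M_j$ and a length $\delta_j$. Put $\ell_j=M_j^{1/m}\delta_j$ and $M=\max_jM_j$.

**Tree and cells.** Take a complete binary tree with leaves at height $0$ and root at height $J$. The children of $v$ are $v0$ and $v1$. Number the nodes at each height from left to right, starting at zero. Node $n$ at height $j$ belongs to unit $(j,n\bmod2)$. There are $K=2J+1$ units, and $u(v)$ denotes the unit of $v$.

The units at height $j$ use a common layout of $2^{J-j}M_j$ cubic cells of side $\delta_j$, numbered by interleaving the binary digits of their coordinates. Node $n$ owns cells $nM_j,\dots,(n+1)M_j-1$, which it labels $0,\dots,M_j-1$. In this order, the cells of the height-$i$ descendants of a height-$j$ node lie in a cube of side $2\cdot2^{(j-i)/m}\ell_i$. All cells fit in $[0,1]^m$ if

$$2\cdot2^{(J-j)/m}\ell_j\le1\qquad(0\le j\le J). \tag{B1}$$

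**Black box.** Each node has a *key* in $\{1,\dots,M\}$ and one *marked* cell, with centre $\bar w_v$. A leaf marks its cell $0$. An internal node at height $j$ marks its cell $(\mathrm{key}(v0)+\mathrm{key}(v1))\bmod M_j$.

Let $p=\lceil\log_2(M+1)\rceil$. By a volume argument, the unit ball of $\mathbb R^p$ contains points $e_0=0,e_1,\dots,e_M$ at mutual distances at least $1/2$. Fix a smooth $b:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/3]$ and is supported in $[0,1/2)$. For a unit $u$ at height $j$, set

$$t_u(w_u)=d_j\sum_{v:\,u(v)=u}b\!\left(\frac{\|w_u-\bar w_v\|}{\delta_j}\right)e_{\mathrm{key}(v)},\qquad d_j=c_b\delta_j^s.$$

Choose $c_b=c_b(m,s)$ so that $L$, $\|t\|$ and $\|\nabla t\|$ are at most 1.

Let $X=[0,1]^{Km}\times[-3,3]^{Kp}$, with no variables $z$. If $\theta(x)\le1$, the bounds on $y$ are inactive. The $y$-component of $\nabla c\,\lambda+v$ in Definition 1 is then $\lambda$, so $x$ is 1-regular.

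**Steering functions.** The objective is first defined in terms of $w$ and *symbols* $\zeta_u\in\{0,\dots,M\}$, one per unit. For a node $v$ at height $j$, put

$$S_v(w,\zeta)=4\epsilon\sum_u\sqrt{\|w_u-a_{u,v}\|^2+\varrho^2},\qquad\varrho=\tfrac1{20}\min_i\delta_i.$$

For $u=u(v)$, the target $a_{u,v}$ is the centre of cell $(\zeta_{u(v0)}+\zeta_{u(v1)})\bmod M_j$ of $v$, or of its cell $0$ if $v$ is a leaf. For any other unit $u$, at height $i$ say, it is the centre of cell $0$ of the height-$i$ ancestor of the leftmost leaf under $v$.

At a given $w$, the steering functions of any two nodes in a subtree of height $j$ differ, whatever their symbols, by at most

$$A_j:=16\sqrt m\,\epsilon\sum_{i\le j}2^{(j-i)/m}\ell_i.$$

Indeed, their targets agree above height $j$, and lie in the cubes described above at the other heights. Set $A_{J+1}=A_J$, $Z_0=0$ and

$$R_j=Z_j+A_{j+1},\qquad Z_{j+1}=2Z_j+4A_{j+1},\qquad W_j=Z_{j+1}+A_{j+1}.$$

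Unrolling the recursion gives

$$W_j\le C\epsilon\sum_{i\le\min\{j+1,J\}}n_{j-i}\,2^{j-i}\ell_i, \tag{B2}$$

where $n_l=1$ if $m\ge2$, and $n_l=l+2$ if $m=1$.

**Tests.** Fix smooth nonincreasing functions $\alpha,\beta:[0,\infty)\to[0,1]$ such that:

- $\alpha=1$ on $[0,1/10]$ and $\alpha=0$ on $[1/5,\infty)$;
- $\beta$ is constant near $0$, $\beta'\le-1$ on $[1/10,1/5]$, and $\beta=0$ on $[1/4,\infty)$.

For $v$ at height $j$ and $u=u(v)$, the *gate* $\alpha_v$ is zero if $\zeta_u=0$. Otherwise it is the sum of $\alpha(\|w_u-o\|/\delta_j)$ over the centres $o$ of the cells of $v$. The *well* $\beta_v$ is defined in the same way from $\beta$. The test of $v$, with branches $Y$ and $Y'$, is

$$T_v(Y,Y')=\alpha_v(Y-R_j)+(1-\alpha_v)Y'-8\epsilon\delta_j\beta_v.$$

Let $H_v=S_v$ for a leaf, and define

$$H_v=T_{v0}\big(T_{v1}(S_v,H_{v1}),\,H_{v0}\big),\qquad\Phi=T_{\rm root}(S_{\rm first\ leaf},\,H_{\rm root}).$$

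Thus $H_v$ leads first to the bump of $v0$, then to that of $v1$, and then to that of $v$.

**Glass box.** For a unit $u$ at height $j$ and $1\le k\le M$, let $\pi_{u,k}(y_u)=b(2\|y_u-d_je_k\|/d_j)$. These functions have disjoint supports. Put $\pi_{u,0}=1-\sum_{k\ge1}\pi_{u,k}$. For every $k\ge0$, $\pi_{u,k}=1$ within distance $d_j/6$ of $d_je_k$. The objective is

$$f(w,y)=\sum_\zeta\Phi(w,\zeta)\prod_u\pi_{u,\zeta_u}(y_u).$$

It is infinitely differentiable and does not depend on the keys.

### Properties of the Instances

**Lemma 4.** (Admissibility) *In every test at height $j$, $Y-R_j\le Y'$. Moreover, there is $c_1=c_1(m,s)>0$ such that (B1) and*

$$\sum_{j=0}^JW_j/\delta_j^s\le c_1 \tag{B3}$$

*imply that the problem belongs to $\mathcal P(m,s,1,1,1)$ and that $\epsilon^{s/(s-1)}<d_j/6$ for all $j$.*

**Proof.** For $v$ at height $j$, $H_v$ is a convex combination of steering functions from its subtree, minus a number in $[0,Z_j]$. This follows by induction, because $Z_j\le R_j$ and $2(R_j+8\epsilon\delta_j)\le Z_{j+1}$. In the same way, $\Phi$ has this form with $Z_{J+1}$.

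In a test at height $j$, the branch $Y$ is at most the largest steering function involved. The branch $Y'$ is at least the smallest one minus $Z_j$. Hence $Y-Y'\le A_{j+1}+Z_j=R_j$.

For $j<J$, a symbol at height $j$ enters $\Phi$ only through the functions $H_v$ at height $j+1$. Their coefficients are nonnegative, sum to at most 1, and do not involve that symbol. Changing the symbol therefore changes $\Phi$ by at most $W_j$. The form of $\Phi$ gives the same bound for $j=J$. Consequently $\|\nabla_{y_u}f\|\le CW_j/d_j$ for each unit $u$ at height $j$.

Also $|Y-R_j-Y'|\le2W_j$ in each test, so $\|\nabla_{w_u}f\|\le4\epsilon+CW_j/\delta_j$. Since $W_j\ge8\epsilon\delta_j$ and $\delta_j\le1$, we obtain

$$\|\nabla f\|_*\le C\sum_jW_j/\delta_j^s\le1$$

for small $c_1$. As $X$ is convex, we may take $G=1$. Finally, (B3) gives $\delta_j^{s-1}\ge8\epsilon/c_1$, which implies the last claim for small $c_1$. ∎

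**Lemma 5.** (KKT points reveal the root) *Under (B1) and (B3), at every $\epsilon$-KKT point the input of the root unit lies in the marked cell of the root.*

**Proof.** Let $x=(w,y)$ be an $\epsilon$-KKT point. For a unit $u$ at height $j$, set $\zeta_u=\mathrm{key}(v)$ if $\|w_u-\bar w_v\|<\delta_j/3$ for some node $v$ of $u$. Set $\zeta_u=0$ otherwise. We claim that $f=\Phi(\cdot,\zeta)$ near $x$. Each unit falls into one of two cases.

- If $w_u$ is at distance less than $\delta_j/3$ from some cell centre, then $t_u(w_u)=d_je_{\zeta_u}$. Since $\theta(x)<d_j/6$, we have $\pi_{u,\zeta_u}=1$ near $y_u$.
- Otherwise all gates and wells of $u$ vanish near $w_u$. A steering function that involves the symbol of $u$ is always multiplied by a gate of $u$. So $\Phi$ is locally independent of that symbol.

This proves the claim. In particular $\nabla_yf(x)=0$, so the multiplier attaining $\chi(x)$ has $\|\lambda\|_*\le\epsilon$. Since $\|\nabla t\|\le1$, the derivative of $\Phi$ along any feasible unit direction in one block $w_u$ is at least $-2\epsilon$.

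Suppose the root input is outside its marked cell, so that the root gate is zero. Follow the nested tests from the outside, taking branch $Y$ at a gate equal to 1 and branch $Y'$ at a gate equal to 0. Such gates have zero gradient, and no unit is tested twice along the way. The path ends in one of two ways.

- **Case 1: it reaches a test with $0<\alpha_v<1$.** Then $\delta_j/10<\|w_{u(v)}-\bar w_v\|<\delta_j/5$, where $j$ is the height of $v$. Move $w_{u(v)}$ towards $\bar w_v$. The gate does not decrease, and by Lemma 4 its coefficient $Y-R_j-Y'$ is nonpositive. The branches depend on $w_{u(v)}$ only through steering functions, which contribute at most $4\epsilon$ to the derivative. The well contributes at most $-8\epsilon$. The derivative is at most $-4\epsilon$.
- **Case 2: it reaches the steering function $S_v$ inside $H_v$.** Then $\alpha_v=0$, and the gates of both children, if any, equal 1. The symbols of the children are therefore their keys, and the target of $u(v)$ in $S_v$ is $\bar w_v$. Since $\alpha_v=0$, we have $\|w_{u(v)}-\bar w_v\|>\delta_j/10\ge2\varrho$. Moving $w_{u(v)}$ towards $\bar w_v$ decreases $S_v$ at a rate of at least $8\epsilon/\sqrt5$. The well of $v$ contributes nonpositively. The derivative is less than $-3\epsilon$.

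Both cases contradict the lower bound $-2\epsilon$. ∎

**Lemma 6.** (Cost of finding the root) *Let the keys be independent and uniform. Suppose a deterministic algorithm makes at most $T$ evaluations, each returning $t$ and all its derivatives. Its output lies in the marked cell of the root with probability at most*

$$2^{-J}(T+1)\Big(2+8\sum_{j=1}^J2^j/M_j\Big).$$

**Proof.** Count the output as one more evaluation, and split each evaluation into consecutive probes, one per unit. Let a probe of a cell owned by a node of that unit report whether the cell is marked and, if so, the key of its owner. This determines $t_u$ near the probed point, and $t_u$ vanishes near all other points. Each height receives at most $2(T+1)$ probes.

A node is *found* when its marked cell is probed. An internal node is *lucky* if, when it is found, at least one of its children has not yet been found.

Any history of probes is an intersection of events, each involving a single pair of sibling keys or the root key. Suppose an internal node $v$ and one of its children are both unfound. The history then fixes at most one key of its children, and excludes the probed cells of $v$. Hence the marked cell of $v$ is conditionally uniform over its unprobed cells.

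While fewer than $M_j/2$ cells of such a node have been probed, a probe makes it lucky with probability at most $2/M_j$. At most $4(T+1)/M_j$ nodes at height $j$ receive $M_j/2$ or more probes. The expected number of lucky nodes at height $j$ is therefore at most $8(T+1)/M_j$.

If the root is found, then descending from it shows that every leaf is found or has a lucky ancestor. At most $2(T+1)$ leaves are found, and a node at height $j$ lies above $2^j$ leaves. Taking expectations proves the bound. ∎

The three lemmas combine to give the lower bound.

**Theorem 4.** *Fix $m\ge1$ and $s\ge2$. Suppose a randomised algorithm makes at most $T$ evaluations and returns an $\epsilon$-KKT point with probability at least $1/2$ on every problem in $\mathcal P(m,s,1,1,1)$. Then, as $\epsilon\to0$,*

$$T=\Omega(\epsilon^{-a(m)})\ \text{ if }(m,s)\ne(2,2),\qquad T=\Omega\!\left(\frac{\epsilon^{-1}}{\log^3(1/\epsilon)}\right)\ \text{ if }m=s=2.$$

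*This holds even if evaluations return all derivatives, $X$ is a box, and the number of units and the number of outputs per unit are $O(\log(1/\epsilon))$.*

**Proof.** Average over the keys and fix the best random seed. By Lemmas 4–6, any parameters satisfying (B1) and (B3) give

$$T+1\ge\frac{2^J}{4+16\Sigma},\qquad\Sigma:=\sum_{j=1}^J\frac{2^j}{M_j}.$$

Put $\rho=\epsilon^{1/(s-1)}$, so that $\epsilon\rho=\rho^s$, and put $\tau=1/m+1/s$.

- **Case 1: $m\ge2$ and $(m,s)\ne(2,2)$.** Here $\tau<1$. Choose $\gamma>0$ with $(1+\gamma)\tau<1$ and $\gamma\tau\le1/s$. Let $\mu_j=2^{\gamma\min\{j,J-j\}}$, let $M_j$ be the least power of two not below $2^j\mu_j$, and let $\delta_j=D\rho(2^j\mu_j)^{1/s}$.

  Then $\ell_j\le2D\rho(2^j\mu_j)^\tau$, so $\sum_i2^{-i}\ell_i\le CD\rho$. By (B2), $W_j/\delta_j^s\le CD^{1-s}/\mu_j$. Since $\sum_j1/\mu_j\le C$, condition (B3) holds for a large constant $D$, and $\Sigma\le C$. Since $1/m+\gamma\tau\le\tau$, condition (B1) holds if $4D\rho2^{J\tau}\le1$. The largest such $J$ has $2^J=\Theta(\rho^{-1/\tau})=\Theta(\epsilon^{-a(m)})$.

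- **Case 2: $m=s=2$.** Take $M_j=2^j$ and $\delta_j=D\epsilon2^{j/2}$, so that $\ell_j=D\epsilon2^j$. By (B2), $\sum_jW_j/\delta_j^2\le CJ^2/D$. Thus (B3) holds when $D$ is a large multiple of $J^2$. Condition (B1) then allows $2^J=\Theta(\epsilon^{-1}/\log^2(1/\epsilon))$, and $\Sigma=J$.

- **Case 3: $m=1$.** Put $\gamma=1/(2s)$ and $n=J-j$. Let $M_j$ be the least power of two not below $2^{j+\gamma n}$, and let $\delta_j=2^{-J-2\gamma n}/4$. Then $\Sigma\le C$ and $\ell_j\le2^{-(1+\gamma)n}/2$, which gives (B1). By (B2), $W_j\le C\epsilon2^{-(1+\gamma)n}$, and hence $W_j/\delta_j^s\le C\epsilon2^{Js}2^{-\gamma n}$. Condition (B3) allows $2^J=\Theta(\epsilon^{-1/s})$.

In each case $K$ and $p$ are $O(J)=O(\log(1/\epsilon))$, and the stated bound follows. ∎
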